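# Optimal Rank Bounds for Exact Square Root Factors of the Five-Point Laplacian under Strong Admissibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite matrix in the recursively low-rank (HSS) format can be written as $GG^*$ with no growth of the ranks. We show that this property does not extend to strong admissibility, even for the five-point Laplacian on a square grid of $n$ points, whose admissible blocks all vanish. When the rows are clustered by the usual quadtree with leaves of bounded size, every exact square factor $G$, triangular or not, has an admissible block of rank $\Omega(\sqrt n)$. It also occupies $\Omega(n\log n)$ storage as an $\mathcal H$- or $\mathcal H^2$-matrix with variable ranks. If $G$ may have $e$ surplus columns, the optimal rank is $\Theta(\min\{\sqrt n,n/e\})$ whenever this minimum exceeds a constant. The lower bounds also hold for almost every real positive definite five-point matrix, and for explicit matrices with condition number arbitrarily close to one.

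**Key words.** Hierarchical matrix, strong admissibility, square root factorization, lower bound, discrete harmonic function, Wronskian

**AMS subject classifications.** 15A23, 65F55, 65F50

## 1. Introduction

This paper asks how compressible the factor can be in

$$A=GG^*,\qquad G\in\mathbb C^{n\times(n+e)},\tag{1.1}$$

where $A$ is positive definite and $e\ge0$. A real factor turns $n+e$ independent standard normal variables into a sample with covariance $A$. The case of main interest is the square one, $e=0$.

Chen [5] showed that if $A$ is recursively low-rank compressed, then a square factor exists with the same tree and the same rank. For bounded rank it takes $O(n)$ time and storage. The construction uses the freedom of choosing a nontriangular factor, as does that of Ambikasaran, O'Neil, and Singh [1] for HODLR matrices. These formats compress the interaction between adjacent clusters, so their ranks typically grow with $n$ for points in the plane. The standard remedy is strong admissibility, under which only separated clusters are compressed [13]. It is therefore natural to try to carry the result of [5] over to this setting.

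We prove that no such extension exists. The obstruction occurs for the five-point Laplacian, whose admissible blocks have rank zero. For the quadtree partition, every square factor has an admissible block of rank $\Omega(\sqrt n)$. Rank $O(\sqrt n)$ is already achieved by [5], so strong admissibility gains at most a constant. Letting the ranks vary among the blocks does not restore linear storage. Surplus columns do help, and we determine by how much: the optimal rank is of order $\min\{\sqrt n,n/e\}$, once this quantity is large compared with the side of a leaf. In particular, an exact sampler $y\mapsto Gy$ with bounded rank and bounded leaves needs $\Omega(n)$ additional random variables.

Earlier obstructions concern special kinds of factors. Hoffman, Martin, and Rose [14] proved that Cholesky elimination on the grid creates $\Omega(n\log n)$ fill in every ordering. Their bound counts the entries of a triangular factor and does not account for low-rank blocks. For translation invariant factors of finite range, (1.1) asks that a bivariate trigonometric polynomial be a single squared modulus. That this can fail has long been known in spatial statistics [3, 18], and criteria are studied in [7]. Without either restriction, the square factors form a family parameterized by the whole unitary group. Ver Hoef, Hanks, and Hooten [17] searched its real part numerically for sparse members on a small grid. We know of no earlier lower bound on the admissible ranks that holds over this entire family for the Laplacian.

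Our results concern exact factorization, as does the construction in [5]. Approximate factorization and sampling under strong admissibility are well developed [2, 10, 16]. In particular, elliptic problems have approximate triangular factors whose ranks are polylogarithmic in the size and the reciprocal of the tolerance [2]. The bounds here show that no other choice of square factor, stored as a single hierarchical matrix on the quadtree, attains such ranks without error.

Section 2 defines the format and states the bounds. Section 3 formulates an underlying theorem on factors with localized columns, and Sections 4 and 5 prove it. We deduce the rank and storage bounds in Section 6, construct factors that attain them in Section 7, and discuss their limits in Section 8.

## 2. Strongly admissible compressed matrix

Let $m$ be a power of two, $\Omega=\{1,\dots,m\}^2$, and $n=m^2$. Distances between sites are measured in the $1$-norm, and sites at distance one are *neighbors*. A *five-point matrix* is a real symmetric matrix indexed by $\Omega$ such that $A(p,q)=0$ when $\|p-q\|_1>1$. The *Laplacian* $L$ has $4$ on the diagonal and $-1$ between neighbors. It is positive definite.

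Repeated quartering divides $\Omega$ into *boxes* of side $m,m/2,\dots,h_0$, where $h_0$ is the side of a leaf. Two boxes of the same side *touch* if they are equal or are adjacent along an edge or at a corner. A pair $(\tau,\sigma)$ of boxes of the same side is *admissible* if they do not touch but their parents do. There are at most $27n/h^2$ admissible pairs of side $h$.

**Definition 2.1.** *Let $G$ have rows indexed by $\Omega$. A* placement *is an arbitrary map $\pi$ from the columns of $G$ to $\Omega$. For an admissible pair, put $r_{\tau\sigma}=\operatorname{rank}G(\tau,\pi^{-1}(\sigma))$, and define*

$$\rho(G)=\max_{(\tau,\sigma)}r_{\tau\sigma},\qquad \operatorname{st}(G)=\sum_{(\tau,\sigma)}r_{\tau\sigma}^2 .$$

A low-rank factorization of a block of rank $r$ has at least $r^2$ entries. So does the coupling matrix of that block in a representation with nested bases. Hence $\operatorname{st}(G)$ is a lower bound for the storage of $G$ in both the $\mathcal H$ and $\mathcal H^2$ formats.

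Write

$$\mu=\min\{\sqrt n,\ n/e\},$$

with $\mu=\sqrt n$ when $e=0$.

**Theorem 2.2.** *There are absolute constants $c,C>0$ and, for each $m$, a polynomial $f_m$ in the entries of a five-point matrix, with rational coefficients and $f_m(L)\neq0$, such that the following holds. Let $A$ be a positive definite five-point matrix with $f_m(A)\ne0$, and let $\mu\ge Ch_0$. Then every factor (1.1), with every placement, satisfies*

$$\rho(G)\ge c\mu,\qquad \operatorname{st}(G)\ge c\,n\log_2(\mu/h_0).$$

The theorem applies to $L$ and to Lebesgue almost every positive definite five-point matrix. It also applies to $L+\theta I$ for every transcendental $\theta>0$, because $f_m(L+\theta I)$ is a nonzero rational polynomial in $\theta$. These are stationary covariance matrices with condition number at most $1+8/\theta$. Thus the obstruction does not come from ill conditioning.

**Theorem 2.3.** *Let $A$ be a positive definite five-point matrix and let $\mu\ge h_0$. If $e=0$, or if $A$ is diagonally dominant, then there are a real factor (1.1) and a placement such that*

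$$\rho(G)\le8\mu,\qquad \operatorname{st}(G)\le432\,n\log_2(4\mu/h_0).$$

Weak diagonal dominance suffices. Hence both bounds of Theorem 2.2 are sharp for $L$, up to constants, throughout their range.

## 3. Factors with localized columns

Call a matrix $F$ with rows indexed by $\Omega$ *$b$-local* if the support of each column has diameter at most $b$. Removing the large admissible blocks of $G$ leaves such a matrix. To study it, we need some facts about solutions of $Ax=0$.

We use the sloped coordinates $u=p_1+p_2$ and $v=p_1-p_2$, as in [4]. Sites are the integer pairs with $u\equiv v\pmod 2$. The neighbors of $(u,v)$ are the four sites $(u\pm1,v\pm1)$, and distance becomes the maximum norm.

A *rectangle* $R$ consists of all lattice sites with $u_0\le u\le u_1$ and $v_0\le v\le v_1$. Its *sides* $\alpha=u_1-u_0$ and $\beta=v_1-v_0$ are positive integers. We consider only rectangles that lie in $\Omega$. Two kinds are important:

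1. The *diamond* $D(p,k)$ is the ball of radius $k$ about $p$. Both sides equal $2k$.
2. A *staircase* is a rectangle with a side equal to one. It is a path in the grid, and it has $\beta+1$ sites if its other side is $\beta$.

A vector $x\in\mathbb C^R$ is *harmonic* if $(Ax)(p)=0$ at every site $p\in R$ whose four neighbors lie in $R$. These vectors form a space $H(R)$. For a space $X$ of vectors, $X|_Z$ denotes the space of their restrictions to a set $Z$.

**Lemma 3.1.** *Suppose that all entries of $A$ between neighbors are nonzero. Then $x\in H(R)$ is determined by its values on the two staircases $R\cap\{u\le u_0+1\}$ and $R\cap\{v\le v_0+1\}$. Their union has $\alpha+\beta$ sites, so $\dim H(R)\le\alpha+\beta$.*

*Proof.* For any other site $(u,v)$ of $R$, the equation at $(u-1,v-1)$ expresses $x(u,v)$ through values at sites with smaller $u+v$. The staircases have $\beta+1$ and $\alpha+1$ sites, two of which are shared. ∎

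Fix $\eta=1/80$.

**Definition 3.2.** *Let $D$ be a diamond of radius $k$. A subspace $X\subseteq H(D)$ is* balanced *if*

$$\dim X\ge(2-\eta)k,\qquad \dim X|_Z\le|Z|/2+\eta k\quad\text{for every staircase }Z\subseteq D.$$

*A five-point matrix is* expanding *if all its entries between neighbors are nonzero and no diamond of radius $k\ge80$ has a balanced subspace.*

Since $\dim H(D)\le4k$, a balanced subspace has at least about half the full dimension, while its restriction to each staircase has at most about half.

**Theorem 3.3.** *Let $A$ be expanding, let $b\ge1$ be an integer, and let $F$ be $b$-local, with any number of columns. Then*

$$\dim\ker F+\operatorname{rank}(A-FF^*)+m\ \ge\ c_0\,n/b,\qquad c_0=10^{-10}.$$

The idea comes from one-dimensional theory. There, a spectral factor corresponds to a solution of a Riccati equation, and hence to an invariant subspace of half dimension on which a skew form vanishes [15]. The same vanishing appears in [5, equation (4.2)]. In the plane, a local factor must select one half of the solutions that works for all cuts at once. Section 4 shows that the Laplacian has no such half, and Section 5 makes the selection precise.

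## 4. Expansion of harmonic vectors

We use discrete exponentials, which are classical [8], to convert a balanced subspace into a space of polynomials. We then count the zeros of its Wronskian. This count is the Plücker formula on the projective line; see [9], and see [11, 12] for related uses in subspace designs and dimension expanders.

Let $V$ be a $d$-dimensional space of complex polynomials of degree at most $K$. The Wronskian of a basis is nonzero and, up to a scalar, independent of the basis. Choosing a basis with distinct degrees shows that the Wronskian has degree at most $d(K+1-d)$. At a point $\zeta$, the nonzero members of $V$ have exactly $d$ orders of vanishing, $a_1(\zeta)<\dots<a_d(\zeta)$. A basis realizing these orders shows that the Wronskian vanishes at $\zeta$ to order at least $\sum_j(a_j(\zeta)-j+1)$. Therefore,

$$\sum_\zeta\sum_{j=1}^d\bigl(a_j(\zeta)-j+1\bigr)\le d(K+1-d).\tag{4.1}$$

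**Theorem 4.1.** *The Laplacian is expanding.*

*Proof.* Let $D$ have radius $k\ge80$, and take its center as the origin. Put

$$P=\frac{\lambda+1}{\lambda-1},\qquad Q=\frac{\lambda+\mathrm i}{\lambda-\mathrm i},\qquad x_\lambda(u,v)=P^uQ^v .$$

Because

$$(P+P^{-1})(Q+Q^{-1})=\frac{2(\lambda^2+1)}{\lambda^2-1}\cdot\frac{2(\lambda^2-1)}{\lambda^2+1}=4,$$

the vector $x_\lambda$ is harmonic whenever $\lambda^4\ne1$.

For a rectangle $R\subseteq D$, let $\mathcal P(R)$ be the span of the rational functions $P^uQ^v$ with $(u,v)\in R$. We claim that $\dim\mathcal P(R)\ge\alpha+\beta$. Take the functions at the $\alpha+\beta$ sites in Lemma 3.1 and divide them by $P^{u_0}Q^{v_0}$. Those with $u\ge u_0+2$ have poles at $1$ of distinct orders at least two, while the others have at most a simple pole there. They therefore cannot occur in a linear relation. The poles at $\mathrm i$ exclude those with $v\ge v_0+2$ in the same way. The two remaining functions are either $1,PQ$ or $P,Q$, and they are independent. This proves the claim.

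The map $\psi\mapsto\psi(x_\lambda)$ sends the dual space of $H(D)$ onto $\mathcal P(D)$. By the claim and Lemma 3.1, it is an isomorphism between spaces of dimension $4k$. It takes evaluation at $(u,v)$ to $P^uQ^v$.

Suppose that $X$ is balanced, and let $V\subseteq\mathcal P(D)$ be the image of its annihilator. Then

$$d:=\dim V\le(2+\eta)k.$$

By Lemma 3.1 and $\eta k\ge1$, each rectangle $R\subseteq D$ satisfies

$$\dim X|_R\le(\alpha+\beta+2)/2+2\eta k\le(\alpha+\beta)/2+3\eta k.$$

Restricting the functionals in $\mathcal P(R)$ to $X$ is a map of rank $\dim X|_R$ with kernel $V\cap\mathcal P(R)$. Thus,

$$\dim\bigl(V\cap\mathcal P(R)\bigr)\ge(\alpha+\beta)/2-3\eta k.\tag{4.2}$$

In particular, $d\ge(2-3\eta)k$.

Now multiply all functions by $(\lambda^4-1)^k$. The function $P^uQ^v$ becomes

$$(\lambda+1)^{k+u}(\lambda-1)^{k-u}(\lambda+\mathrm i)^{k+v}(\lambda-\mathrm i)^{k-v},$$

and $V$ becomes a space of polynomials of degree at most $4k$. Fix $\zeta\in\{\pm1,\pm\mathrm i\}$ and write $a_j=a_j(\zeta)$. For $0\le s\le2k-1$, the sites whose polynomials vanish at $\zeta$ to order at least $s$ form a rectangle with sides $2k-s$ and $2k$. Hence (4.2) gives

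$$\#\{j:a_j<s\}\le d-(2k-s/2-3\eta k)\le s/2+4\eta k.\tag{4.3}$$

Let $j\le k$. If $a_j\le2k-2$, then (4.3) with $s=a_j+1$ yields $a_j-j+1\ge j-8\eta k$. If $a_j\ge2k-1$, then $a_j-j+1\ge2k-j\ge j$. Since $a_j-j+1$ is nondecreasing in $j$, it follows that

$$a_j-j+1\ge\min\{j,k\}-8\eta k\qquad(1\le j\le d).$$

Summation gives

$$\sum_{j=1}^d(a_j-j+1)\ge\frac{k^2}2+(d-k)k-8\eta kd\ge\Bigl(\frac32-19\eta-8\eta^2\Bigr)k^2\ge\frac54k^2 .$$

The four points $\zeta$ thus contribute at least $5k^2$ to the left side of (4.1). The right side is $d(4k+1-d)\le(2k+\frac12)^2<5k^2$, a contradiction. ∎

**Corollary 4.2.** *For each $m$ there is a polynomial $f_m$ with rational coefficients such that $f_m(L)\neq0$ and every five-point matrix with $f_m(A)\ne0$ is expanding.*

*Proof.* Allow the entries of $A$ to be complex, and fix a diamond $D$ of radius $k\ge80$. If a balanced subspace exists, then one exists of dimension exactly $\lceil(2-\eta)k\rceil$. Consider pairs $(A,X)$ with $X$ in the Grassmannian of subspaces of $\mathbb C^D$ of this dimension. The conditions $X\subseteq H(D)$ and $\dim X|_Z\le|Z|/2+\eta k$ are Zariski closed and defined over $\mathbb Q$.

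The main theorem of elimination theory [6, Chapter 8] states that the projection of such a set along a projective variety is again Zariski closed and defined over $\mathbb Q$. By Theorem 4.1, this projection omits $L$. Hence some rational polynomial vanishes on it but not at $L$. Let $f_m$ be the product of these polynomials over the finitely many diamonds, multiplied by all entries between neighbors. ∎

## 5. Extracting a balanced subspace

We now prove Theorem 3.3. Put

$$E=A-FF^*,\qquad\delta=\dim\ker F+\operatorname{rank}E,\qquad k=1600b,\qquad w=2k+4b.$$

Let $J$ be the largest even integer with $Jw\le m$. For $1\le s,t\le J$, let $D_{st}\subset B_{st}$ be the diamonds of radii $k$ and $k+b$ about the site $p=((s-\frac12)w,(t-\frac12)w)$.

The sets $B_{st}$ lie in $\Omega$ and are at distance at least $2b$ from one another. Since $E(p,q)=0$ at distances greater than $b$, the restriction of $E$ to their union is block diagonal. Therefore,

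$$\sum_{s,t}q_{st}\le\delta,\qquad\text{where } q_{st}=\operatorname{rank}E(B_{st},B_{st}).\tag{5.1}$$

By *line $j$* we mean the sites with $p_1=j$. *Band $s$* consists of lines $(s-1)w+b$ through $sw-b$, and it contains every $B_{st}$. Let $T_s$ index the nonzero columns of $F$ supported in band $s$, and put $F_s=F(:,T_s)$. The sets $T_s$ are disjoint. Define

$$\mathcal M=\{x\in\mathbb C^\Omega: Ax=0\text{ on lines }2,\dots,m-1\},\qquad \mathcal M_s=\{x\in\mathcal M:F_s^*x=0\}.$$

With respect to the lines, $A$ is block tridiagonal with invertible off-diagonal blocks. Hence restriction to any two consecutive lines is an isomorphism from $\mathcal M$ onto $\mathbb C^{2m}$. Members of $\mathcal M$ are harmonic on every rectangle.

The first lemma says that, when $\delta$ is small, $\mathcal M_s$ has on average at least about half the dimension of $\mathcal M$. This is the only step that uses the kernel of $F$.

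**Lemma 5.1.** *We have $\sum_{s=1}^J\dim\mathcal M_s\ge Jm-\delta-m$.*

*Proof.* For $f\in\mathbb C^\Omega$, let $\Gamma f$ be the unique vector that vanishes on line $1$ and satisfies $A\Gamma f=f$ on lines $1,\dots,m-1$. It is obtained one line at a time. We have $\operatorname{rank}(A\Gamma-I)\le m$. Moreover, if $f$ vanishes before line $j$, then $\Gamma f$ vanishes through line $j$.

Set $Y=F^*\Gamma F-I$. From

$$FY=(A\Gamma-I)F-E\Gamma F$$

we obtain

$$\operatorname{rank}Y\le\dim\ker F+\operatorname{rank}FY\le\delta+m.\tag{5.2}$$

The support property of $\Gamma$ shows that $Y(T_{s'},T_s)=0$ for $s'<s$.

Let $\varphi_s=2m-\dim\mathcal M_s$, the rank of $F_s^*$ on $\mathcal M$. For any $y$, the vector $z=\Gamma F_sy$ satisfies the homogeneous equation on lines $sw-b+1$ through $m-1$. From line $sw-b$ onward it therefore agrees with a unique member $\Phi_sy$ of $\mathcal M$.

If $\Phi_sy=0$, then $z$ vanishes on lines $1$, $m-1$, and $m$. In this case $Az=F_sy$ on all lines, and $x^*F_sy=(Ax)^*z=0$ for all $x\in\mathcal M$. The vectors $y$ with the latter property form a subspace of codimension $\varphi_s$. Hence $\operatorname{rank}\Phi_s\ge\varphi_s$.

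The block $Y(T_{s+1},T_s)=F_{s+1}^*\Phi_s$ factors through $\mathcal M$. Sylvester's rank inequality gives

$$\operatorname{rank}Y(T_{s+1},T_s)\ge\varphi_s+\varphi_{s+1}-2m.$$

The submatrix of $Y$ with block rows $T_2,T_4,\dots,T_J$ and block columns $T_1,T_3,\dots,T_{J-1}$ is block lower triangular. Its rank is at least the sum of the ranks of its diagonal blocks. By (5.2), $\sum_s(\varphi_s-m)\le\delta+m$, which is the assertion. ∎

The second lemma gives the opposite estimate on staircases.

**Lemma 5.2.** *Every staircase $Z\subseteq D_{st}$ satisfies*

$$\dim\mathcal M_s|_Z\le|Z|/2+9b+q_{st}.$$

*Proof.* Write $B=B_{st}$. We treat $Z=\{u\in\{a,a+1\},\ v_0\le v\le v_1\}$; for the other orientation, exchange $u$ and $v$. Define

$$W^-=B\cap\{u\le a,\ v_0\le v\le v_1\},\qquad W^+=B\cap\{u\ge a+1,\ v_0\le v\le v_1\}.$$

Let $x^\pm$ equal $x$ on $W^\pm$ and zero elsewhere. Let $X'$ consist of the vectors $x\in\mathcal M_s$ such that

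1. $x$ vanishes on the diamonds of radius $b$ about the two ends of $Z$;
2. $Ex^-$ vanishes on $B$.

The two small diamonds lie in $B$. By Lemma 3.1, the first requirement imposes at most $8b$ conditions. Thus $X'$ has codimension at most $8b+q_{st}$ in $\mathcal M_s$.

We claim that the form

$$\omega(x,y)=(x^-)^*Ay^+-(x^+)^*Ay^-$$

vanishes on $X'\times X'$. Substitute $A=FF^*+E$. The terms with $E$ vanish by the second requirement, since $E$ is Hermitian. A column $g$ of $F$ contributes

$$\overline{g^*x^-}\;g^*y^+-\overline{g^*x^+}\;g^*y^- .\tag{5.3}$$

This is zero unless the support of $g$ meets both $W^-$ and $W^+$. If it meets both, then it lies in

$$\{a+1-b\le u\le a+b,\ \ v_0-b\le v\le v_1+b\}\subseteq B.$$

So $g$ is a column of $F_s$. Every site of its support outside $W^-\cup W^+$ is within distance $b$ of an end of $Z$, and $x$ vanishes there. Consequently $g^*x^-+g^*x^+=g^*x=0$, and likewise for $y$. The two terms in (5.3) cancel, which proves the claim.

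The pairs of neighbors joining $W^-$ to $W^+$ are exactly the consecutive sites of $Z$. Hence $\omega$ depends only on the restrictions to $Z$. Its matrix on $\mathbb C^Z$ is tridiagonal with nonzero superdiagonal, so its rank is at least $|Z|-1$. If the form vanishes on a subspace of dimension $r$, this matrix maps the subspace into its orthogonal complement, and so $r-1\le|Z|-r$. Therefore $\dim X'|_Z\le(|Z|+1)/2$. Adding the codimension of $X'$ completes the proof. ∎

*Proof of Theorem 3.3.* Put $X_{st}=\mathcal M_s|_{D_{st}}\subseteq H(D_{st})$. A member of $\mathcal M_s$ is determined by its values on the central line of band $s$ and the next line. Each of the $J$ disjoint diamonds $D_{st}$ covers $4k$ of these $2m$ sites. Thus,

$$\dim\mathcal M_s\le\sum_t\dim X_{st}+2m-4kJ.$$

Since $Jw\le m<(J+2)w$, we have $Jm\le J^2w+2m$. Lemma 5.1 now gives

$$\sum_{s,t}\dim X_{st}\ge4kJ^2-Jm-\delta-m\ge J^2(2k-4b)-\delta-3m.$$

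Together with (5.1), this yields

$$\sum_{s,t}\bigl(\dim X_{st}-400q_{st}\bigr)\ge J^2(2k-4b)-401(\delta+m).$$

Suppose that $401(\delta+m)\le16bJ^2$. Then $J>0$, and some pair $(s,t)$ satisfies

$$\dim X_{st}-400q_{st}\ge2k-20b=(2-\eta)k.$$

Because $\dim X_{st}\le4k$, we also have $q_{st}\le(2k+20b)/400<9b$. Lemma 5.2 gives

$$\dim X_{st}|_Z\le|Z|/2+18b\le|Z|/2+\eta k$$

for every staircase $Z\subseteq D_{st}$. So $X_{st}$ is balanced, contrary to the hypothesis on $A$.

It follows that $\delta+m\ge bJ^2/26$. If $m\ge4w$, then $J\ge m/(2w)$. As $w=3204b$, we get

$$\delta+m\ge\frac{n}{104\cdot3204^2\,b}\ge\frac{c_0n}b .$$

If $m<4w$, then $m>n/(4w)\ge c_0n/b$ already. ∎

## 6. Rank and storage analysis

*Proof of Theorem 2.2.* Take $f_m$ from Corollary 4.2, so that $A$ is expanding. For a box side $h$, let $\mathcal R(h)$ be the sum of $r_{\tau\sigma}$ over all admissible pairs of side at least $h$.

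Let $F$ retain the entries $G(p,j)$ for which the boxes of side $h$ containing $p$ and $\pi(j)$ touch, and set its other entries to zero. Then $F$ is $6h$-local. Each discarded entry belongs to exactly one admissible block of side at least $h$, and all these blocks are discarded entirely. Hence $\operatorname{rank}(G-F)\le\mathcal R(h)$.

Since $G$ has rank $n$ and $A-FF^*=(G-F)G^*+F(G-F)^*$, we have

$$\dim\ker F\le e+\mathcal R(h),\qquad\operatorname{rank}(A-FF^*)\le2\mathcal R(h).$$

Theorem 3.3 gives $e+m+3\mathcal R(h)\ge c_0n/(6h)$. Put $c_1=c_0/36$. If $h\le c_1\mu$, then $e+m\le2n/\mu\le c_0n/(12h)$. Therefore,

$$\mathcal R(h)\ge c_1n/h\qquad\text{for all box sides }h\le c_1\mu.\tag{6.1}$$

We take $C=c_1^{-2}$, so that such sides exist.

Counting admissible pairs gives $\mathcal R(h)\le36\rho(G)\,n/h^2$. Applying (6.1) to the largest permitted side, which exceeds $c_1\mu/2$, we obtain

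$$\rho(G)\ge c_1^2\mu/72.$$

For the storage bound, let $S_h$ be the sum of $r_{\tau\sigma}^2$ over the admissible pairs of side exactly $h$, with $S_h=0$ for $h>m$. By the Cauchy–Schwarz inequality, the ranks at side $h$ sum to at most $\sqrt{27nS_h}/h$. Hence (6.1) implies

$$c_1^2n\le27\Bigl(\sum_{j\ge0}2^{-j}\sqrt{S_{2^jh}}\Bigr)^2\le54\sum_{j\ge0}2^{-j}S_{2^jh}.$$

The number of sides covered by (6.1) is at least $\log_2(c_1\mu/h_0)\ge\frac12\log_2(\mu/h_0)$. Summing over them gives

$$\tfrac12c_1^2\,n\log_2(\mu/h_0)\le108\operatorname{st}(G).$$

Both assertions hold with $c=c_1^2/216$. ∎

## 7. Construction of optimal factors

The upper bound combines two standard devices: Cholesky factorization in the order of the tree, and the splitting of a diagonally dominant matrix into edge terms.

*Proof of Theorem 2.3.* If $e=0$, put $\ell=m$. Otherwise, let $\ell$ be the smaller of $m$ and the least power of two that is at least $2n/e$. Then $h_0\le\ell\le4\mu$. The number of grid edges joining different boxes of side $\ell$ is $2m(m/\ell-1)\le e$. For each such edge $pq$, form the column

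$$g_{pq}=|A(p,q)|^{1/2}\bigl(\mathbf 1_p+\operatorname{sign}A(p,q)\,\mathbf 1_q\bigr)$$

and place it at $p$. Neighbors lie in touching boxes at every level, so this column contributes to no admissible block.

The matrix $A_0=A-\sum g_{pq}g_{pq}^T$ is a five-point matrix that is block diagonal over the boxes of side $\ell$. It is positive semidefinite, since it either equals $A$ or is diagonally dominant with a nonnegative diagonal.

Order the sites so that every box is an interval, and let $K$ be the Cholesky factor of $A_0+\varepsilon I$. If $\tau$ is a box and $\gamma$ is the set of sites preceding it, then

$$K(\tau,\gamma)=A_0(\tau,\gamma)K(\gamma,\gamma)^{-T}.$$

The entries of $K$ in rows $\tau$ and in later columns vanish. Thus,

$$\operatorname{rank}K(\tau,\Omega\setminus\tau)\le\operatorname{rank}A_0(\tau,\Omega\setminus\tau).\tag{7.1}$$

The factors $K$ stay bounded as $\varepsilon\downarrow0$. A subsequence converges to a factor $K_0$ of $A_0$, which also satisfies (7.1). For a box of side $h$, the right side of (7.1) is at most $4h$, and it is zero if $h\ge\ell$.

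Place each column of $K_0$ at its own site. Append the columns $g_{pq}$ and enough zero columns to reach $n+e$. The resulting $G$ satisfies (1.1), and $\rho(G)\le2\ell\le8\mu$. Each of the $\log_2(\ell/h_0)$ levels with $h<\ell$ contributes at most $(27n/h^2)(4h)^2=432n$ to $\operatorname{st}(G)$. ∎

## 8. Concluding remarks

We have determined, up to constants, the smallest admissible rank of an exact factor of the five-point Laplacian on the quadtree, as a function of the number of surplus columns. For square factors, the order $\sqrt n$ obtained from [5] cannot be improved by passing to strong admissibility. Our constants are very small, and the lower bounds should be read as asymptotic statements.

The obstruction cannot be explained by the size of separators alone, as the familiar discrete Hodge Laplacian shows. Let $d_0$ be the gradient from the vertices of the grid to its edges, and let $d_1$ be the curl from edges to faces. The matrix $F=[\,d_0\ \ d_1^T\,]$ has local columns and, by Euler's formula, only one more column than rows. The identity $d_1d_0=0$ cancels all coupling between horizontal and vertical edges in $FF^T$. This product is therefore a direct sum of two five-point Laplacians with mixed boundary conditions. Two Laplacians together thus have a local factor with one surplus column, whereas $L$ alone requires $\Omega(n)$.

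Several questions remain. We have not treated row clusterings unrelated to the geometry, and we do not know whether $L+\theta I$ is expanding for every algebraic $\theta>0$. In three dimensions, the construction of Section 7 gives square factors of rank $O(n^{2/3})$. A matching lower bound for the seven-point Laplacian would need a replacement for the one-variable argument of Section 4.
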